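# Exact Convergence Criteria for a Two-Step Inertial Viscosity Algorithm for Countable Families of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the control sequences for which the two-step inertial viscosity algorithm of Suantai and Janngam converges strongly for every countable family of nonexpansive mappings satisfying condition (Z). Their hypotheses turn out to be insufficient. We replace them by necessary and sufficient conditions, valid for arbitrary relaxation parameters. The criterion in infinite-dimensional Hilbert spaces differs from the one in finite dimensions. In infinite dimensions we also find the exact amount of inertia allowed, which drops abruptly when the bounds on the two inertial coefficients add up to more than one. As an application, we solve convex bilevel problems without safeguarding the inertial terms.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C25.

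*Key words and phrases.* Common fixed point; condition (Z); two-step inertia; viscosity approximation; convex bilevel optimization.

## 1. Introduction

A convex bilevel problem selects one minimizer of a convex function by means of a second objective. In a real Hilbert space $H$ it reads

$$\min_{x\in S_*}\varphi(x),\qquad S_*=\operatorname{argmin}(f+g),\tag{1.1}$$

where $\varphi$ is smooth and strongly convex, $f$ is smooth and convex, and $g$ is proper, convex and lower semicontinuous. Every forward–backward operator $\operatorname{prox}_{c_ng}(I-c_n\nabla f)$ has fixed-point set $S_*$. Thus (1.1) is an instance of finding a distinguished common fixed point of nonexpansive mappings $T_n$.

The standard tools for this task are Halpern's iteration [8] and Moudafi's viscosity method [13], with weights satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Sabach and Shtern [14] applied this approach to (1.1). The two conditions on $\alpha_n$ suffice for one averaged mapping (Suzuki [19]) and for strongly nonexpansive sequences with condition (Z) (Aoyama and Kimura [3]). They do not suffice when averaging is absent [20] or vanishes in the limit [22]. For related schemes with vanishing relaxation, Sulaver [18] recently obtained sufficient ratio conditions that may fail on a set of finite $\alpha$-weight, together with counterexamples at positive limiting ratios.

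Inertial terms are usually controlled in one of two ways. Either their coefficients are restricted according to the amount of averaging, as in [9, 12], or a safeguard makes the inertial displacement $o(\alpha_n)$, as in [16, 21]. Earlier analyses include those of Alvarez and Attouch [2] and Maingé [10].

Suantai and Janngam [17] combined a safeguarded two-step inertial term with a viscosity S-iteration (Algorithm 1 below). Their Theorem 3.1 asserts strong convergence for every family with condition (Z), provided that

- (C1) $\tau_n\to0$;
- (C2) $\alpha_n\to0$, $\beta_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\inf\gamma_n\le\sup\gamma_n<1$.

This assertion is false. Their estimate (3.21) uses $\|T_{n_i}z_{n_i}-x_{n_i}\|\to0$, which has not been established. Example 5.1 gives divergence in the plane with the control sequences of their experiments.

We find the exact missing hypothesis. Let $\prec$ denote the averaged little-$o$ relation of Definition 2.2. Under (C1)–(C3), convergence for all families holds if and only if

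$$\frac{\alpha_n^2}{\alpha_n+\beta_{n-1}+\beta_n}\prec\alpha_n\quad(\dim H=\infty),\qquad\qquad \alpha_n\prec\beta_n\quad(2\le\dim H<\infty).$$

Our theorems go further and allow arbitrary $\beta_n,\gamma_n\in[0,1]$. In infinite dimensions they also replace (C1) by exact conditions. To our knowledge, no necessary and sufficient criterion for such families was known when the relaxation is allowed to vanish, even without inertia.

Section 2 contains the auxiliary lemmas. Section 3 proves the criteria and treats (1.1). Section 4 gives applications, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $\mathbb R_+=[0,\infty)$, and $P_V$ denotes the metric projection onto $V$. We often use the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1** ([3]). Nonexpansive mappings $T_n:H\to H$ with $\Gamma=\bigcap_n\operatorname{Fix}(T_n)\neq\emptyset$ satisfy *condition (Z)* if, whenever $\{\xi_n\}$ is bounded and $\xi_n-T_n\xi_n\to0$, all weak cluster points of $\{\xi_n\}$ lie in $\Gamma$.

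**Remark 2.1.** Condition (Z) also applies along subsequences, since the missing terms can be filled in with a point of $\Gamma$. For a contraction $F$, we denote by $x^*$ the unique point with $x^*=P_\Gamma F(x^*)$. It satisfies $\langle F(x^*)-x^*,p-x^*\rangle\le0$ for all $p\in\Gamma$.

**Definition 2.2.** For $\{s_n\}\subset\mathbb R_+$ and $\{\omega_n\}\subset[0,1]$, write $s_n\prec\omega_n$ if for every $\eta>0$ there is $N$ such that

$$\sum_{j=m}^ns_j\le\eta\Big(1+\sum_{j=m}^n\omega_j\Big)\qquad(n\ge m\ge N).$$

The relation holds if $s_n=o(\omega_n)$ or $\sum s_n<\infty$, and it implies $s_n\to0$. It is transitive. In its left argument it is preserved by sums, constant multiples, passage to smaller sequences and fixed shifts of the index.

**Lemma 2.1.** *If $s_n\not\prec\omega_n$, there are $\eta\in(0,1]$ and integer intervals $I$, starting arbitrarily late, with $\sum_I\omega_j\le2$ and $\sum_Is_j\ge\eta$.*

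*Proof.* Every interval $[m,n]$ splits into at most $1+\sum_{j=m}^n\omega_j$ intervals of $\omega$-sum at most $2$. If the conclusion failed, summing over these pieces would give $s_n\prec\omega_n$. □

The next lemma uses a last-exit argument in the spirit of Maingé [11].

**Lemma 2.2.** *Let $\{r_n\}\subset\mathbb R_+$ and $\{\omega_n\}\subset[0,1]$ with $\sum\omega_n=\infty$, and put $R_n=1+\max_{j\le n}r_j$. Then $r_n\to0$ in each of the following cases.*

*(i) We have $r_{n+1}\le r_n+o(R_n)$, and for each $\eta\in(0,1)$ there are $c>0$ and $N$ such that*

$$r_{n+1}^2\le r_m^2+\eta R_{n+1}^2-c\sum_{j=m}^n\omega_j\tag{2.2}$$

*whenever $n\ge m\ge N$ and $r_j^2>\eta R_{n+1}^2$ for all $j\in[m,n+1]$.*

*(ii) We have $r_{n+1}\le(1-c\omega_n)r_n+s_n$, where $c\in(0,1]$ and $s_n\prec\omega_n$.*

*Proof.* (i) Fix $\eta$, and enlarge $N$ so that $r_{j+1}^2\le r_j^2+\eta R_j^2$ for $j\ge N$. Let $n\ge N$ and $R=R_{n+1}$.

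Suppose $r_j^2\le\eta R^2$ for some $j\in[N,n+1]$, and take the last such $j$. Then $r_{n+1}^2\le3\eta R^2$. This is immediate if $j\ge n$, and otherwise follows from (2.2) with $m=j+1$. If there is no such $j$, then (2.2) with $m=N$ gives the same bound for large $n$.

Hence $r_n/R_n\to0$. If $R_n$ were unbounded, this ratio would tend to $1$ along the indices where $R_n$ increases. So $R_n$ is bounded and $r_n\to0$.

(ii) On a late interval as in (i) we have $r_{j+1}^2\le r_j^2-c\eta R^2\omega_j+3R^2s_j$. Summing and using $s_n\prec\omega_n$ gives (2.2) with a smaller constant. □

The following weights are a two-step version of those of Attouch and Cabot [4].

**Lemma 2.3.** *Let $\theta_j\in[0,\mu]$ and $\delta_j\in[-\rho,0]$, where $\mu<1$ and $\mu+\rho\le1$. Given $m\le n$, put $G_{n+1}=G_{n+2}=0$ and*

$$G_j=1+\theta_{j+1}G_{j+1}+\delta_{j+2}G_{j+2}\qquad(j=n,\dots,m).$$

*Then $1-\frac{\rho}{1-\mu}\le G_j\le\frac1{1-\mu}$ for $m\le j\le n$. For every real sequence $\{h_j\}$, with $\Delta_j=h_j-h_{j-1}$,*

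$$h_{n+1}-h_m=\sum_{j=m}^nG_j(\Delta_{j+1}-\theta_j\Delta_j-\delta_j\Delta_{j-1})+G_m(\theta_m\Delta_m+\delta_m\Delta_{m-1})+G_{m+1}\delta_{m+1}\Delta_m.$$

*Proof.* The bounds follow by backward induction. On the right side, $\Delta_{m-1}$ and $\Delta_m$ cancel, while each of $\Delta_{m+1},\dots,\Delta_{n+1}$ has coefficient $1$. □

**Lemma 2.4.** *Let $T$ be nonexpansive and $p\in\operatorname{Fix}(T)$. Let $\nu\in[0,1]$ satisfy*

$$\|Tx-p\|^2\le\|x-p\|^2-\nu\|x-Tx\|^2\qquad(x\in H),\tag{2.3}$$

*as $\nu=0$ always does. For $\beta,\gamma\in[0,1]$ and $w\in H$, put*

$$z=(1-\beta)w+\beta Tw,\qquad x^+=(1-\gamma)Tw+\gamma Tz.$$

*Set $a=\|w-Tw\|$, $b=\|x^+-Tx^+\|$, $D=\|w-p\|^2-\|x^+-p\|^2$, $\kappa=\beta\gamma(1-\beta)$ and $\chi=\beta\gamma(1-\beta\gamma)$. Then*

$$\|x^+-w\|\le2a,\qquad(\kappa+\nu)a^2\le4D,\qquad\chi b^2\le3D.$$

*Proof.* Let $d=\|Tw-Tz\|\le\beta a$. Then $\|x^+-w\|\le a+\gamma d\le2a$. By (2.1) and (2.3),

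$$D\ge\kappa a^2+\gamma(1-\gamma)d^2+\nu\big[(1-\gamma+\gamma\beta)a^2+\gamma\|z-Tz\|^2\big].$$

The bracket is at least $a^2/4$. This is clear for $\beta\ge1/4$, and otherwise follows from $\|z-Tz\|\ge(1-2\beta)a$. This proves the second inequality.

Next,

$$b\le\|x^+-Tz\|+\|z-x^+\|\le(1-\beta)a+d\le a.$$

Since $\chi=\kappa+\beta^2\gamma(1-\gamma)$, we get $\chi b^2\le3\kappa a^2+2\gamma(1-\gamma)d^2\le3D$. □

## 3. Main Results

We study the algorithm of [17], allowing the *caps* $\mu_n,\rho_n$ to take the value zero.

> **Algorithm 1.**
>
> **Initialization.** Take control sequences $\{\alpha_n\}\subset(0,1)$, $\{\beta_n\},\{\gamma_n\}\subset[0,1]$, $\{\tau_n\}\subset\mathbb R_+$, caps $\mu_n,\rho_n\ge0$, and points $x_{-1},x_0,x_1\in H$. Write $\varepsilon_n=\alpha_n\tau_n$ and $v_n=x_n-x_{n-1}$.
>
> **Step 1.** Omitting any quotient whose denominator vanishes, set
> $$\theta_n=\min\Big\{\mu_n,\frac{\varepsilon_n}{\|v_n\|}\Big\},\qquad\delta_n=-\min\Big\{\rho_n,\frac{\varepsilon_n}{\|v_{n-1}\|}\Big\}.$$
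>
> **Step 2.** Set
> $$\begin{aligned}y_n&=x_n+\theta_nv_n+\delta_nv_{n-1},& w_n&=(1-\alpha_n)y_n+\alpha_nF(y_n),\\ z_n&=(1-\beta_n)w_n+\beta_nT_nw_n,& x_{n+1}&=(1-\gamma_n)T_nw_n+\gamma_nT_nz_n.\end{aligned}$$

The control sequences are called *$(\mu,\rho)$-admissible* in $H$ if $x_n\to x^*$ strongly for every family with condition (Z), every contraction $F$, all starting points, and all caps $\mu_n\le\mu$, $\rho_n\le\rho$. They are *admissible* if this holds for all $\mu,\rho\in\mathbb R_+$, that is, for all bounded caps.

Our only standing assumption is

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\varepsilon_n\to0.\tag{C0}$$

With $\kappa_0=\chi_0=0$ and $0/0=0$, define

$$\kappa_n=\beta_n\gamma_n(1-\beta_n),\qquad\chi_n=\beta_n\gamma_n(1-\beta_n\gamma_n),$$

$$A_n=\frac{\alpha_n^2}{\alpha_n+\kappa_n+\chi_{n-1}},\qquad B_n=\frac{\varepsilon_n^2}{\varepsilon_n+\kappa_{n-1}}.$$

**Theorem 3.1.** *Let $\dim H=\infty$ and assume (C0).*

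*(i) The control sequences are admissible if and only if $A_n+\varepsilon_n\prec\alpha_n$.*

*(ii) Let $\mu+\rho<1$ and $\mu>\limsup\kappa_n$. They are $(\mu,\rho)$-admissible if and only if $A_n+B_n\prec\alpha_n$.*

*(iii) Let $\mu+\rho>1$ and $\rho>0$, and suppose that $\rho>1$ or that $\{\varepsilon_n\}$ is nonincreasing. They are $(\mu,\rho)$-admissible if and only if $A_n+\varepsilon_n\prec\alpha_n$.*

The lower bound on $\mu$ in (ii) is needed only for necessity. It holds for every $\mu>1/4$, and for every $\mu>0$ under (C2). The sufficiency statements hold in all dimensions.

**Theorem 3.2.** *Let $2\le\dim H<\infty$. Assume (C0) and $\varepsilon_n\prec\alpha_n$; the latter follows from (C1). Then the control sequences are admissible if and only if $\alpha_n\prec\chi_n$.*

Under (C2) and (C3), both $\kappa_n$ and $\chi_n$ are eventually comparable to $\beta_n$. This gives the criteria stated in the introduction.

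### 3.1. Sufficiency

We prove a slightly more general statement, which will also serve for problem (1.1). Suppose that (2.3) holds with the same $\nu$ for every $T_n$ and every $p\in\Gamma$. Put $\hat\kappa_n=\kappa_n+\nu$, and define $\hat A_n,\hat B_n$ by replacing $\kappa$ with $\hat\kappa$ in $A_n,B_n$.

**Proposition 3.1.** *Let $\{T_n\}$ satisfy condition (Z), let $F$ be a $k$-contraction, and let $\{\alpha_n\}$ and $\{\varepsilon_n\}\subset\mathbb R_+$ satisfy (C0). Let $\{x_n\}$ be generated by Step 2 with any $\theta_n\ge0\ge\delta_n$ such that, for large $n$,*

$$\max\{\theta_n\|v_n\|,\ |\delta_n|\|v_{n-1}\|\}\le\varepsilon_nR_n,\qquad R_n=1+\max_{j\le n}\|x_j-x^*\|.\tag{3.1}$$

*Then $x_n\to x^*$ in each of the following cases:*

*(a) $\hat A_n+\varepsilon_n\prec\alpha_n$;*

*(b) $\hat A_n+\hat B_n\prec\alpha_n$, $\theta_n\le\mu$, $|\delta_n|\le\rho$ and $\mu+\rho<1$;*

*(c) $\theta_n\le\mu<1$, $|\delta_n|\le1-\mu$, $\alpha_{n+1}/\alpha_n\to1$, $\alpha_n=o(\hat\kappa_n)$ and $\varepsilon_n^2=o(\alpha_n\hat\kappa_{n-1})$.*

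*Proof.* Translate so that $x^*=0$, and put $u=F(0)$. Let $a_j,b_j,D_j$ be the quantities of Lemma 2.4 at step $j$, with $p=0$, and put $t_j=\min\{a_j,b_{j-1}\}$. The letter $C$ denotes constants independent of the indices.

By (3.1),

$$\|y_j-x_j\|\le2\varepsilon_jR_j,\qquad\|w_j-x_j\|\le C(\alpha_j+\varepsilon_j)R_j.\tag{3.2}$$

Thus $\|x_{j+1}\|\le\|w_j\|\le\|x_j\|+o(R_j)$. Since $\|w_j-\alpha_ju\|\le(1-(1-k)\alpha_j)\|y_j\|$, we also have

$$\|w_j\|^2\le(1-(1-k)\alpha_j)\|y_j\|^2+2\alpha_j\langle u,w_j\rangle.\tag{3.3}$$

We verify Lemma 2.2(i) for $r_n=\|x_n\|$ and $\omega_n=\alpha_n$. Fix $\eta\in(0,1)$ and let $c=(1-k)\eta/8$. We claim that, for some $K\ge0$ and all large $j$,

$$2\langle u,w_j\rangle\le cR_j^2+Kt_j.\tag{3.4}$$

This is clear if $R_j\to\infty$. Otherwise the iterates are bounded, and failure of the claim gives a subsequence with $2\langle u,w_j\rangle>c$ and $t_j\to0$. Along a further subsequence, $w_j$ and $x_j$ have a common weak limit $p$, and either $w_j-T_jw_j\to0$ or $x_j-T_{j-1}x_j\to0$. Then $p\in\Gamma$ and $\langle u,p\rangle>0$, contrary to Remark 2.1.

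Now take $n\ge m\ge N$ as in Lemma 2.2(i). Divide all vectors by $R_{n+1}\ge1$, keep the notation, and put $h_j=\|x_j\|^2$. Up to index $n+1$ we then have $h_j\le1$, and (3.1), (3.2), (3.4) hold with $R_j$ replaced by $1$. For $j\in[m,n]$ we have $h_j>\eta$, so $\|y_j\|^2\ge\eta/2$ when $N$ is large. Hence

$$h_{j+1}\le\|y_j\|^2-3c\alpha_j-D_j+K\alpha_jt_j.\tag{3.5}$$

All sums below run over $[m,n]$. Put $\Sigma=\sum\alpha_j$ and $\mathcal D=\sum D_j$. It suffices to find $c'>0$ such that, for large $N$,

$$h_{n+1}\le h_m+\eta-c'\Sigma.\tag{3.6}$$

Call a quantity *small* if it is at most $o(1)(1+\Sigma+\mathcal D)$, where $o(1)\to0$ as $N\to\infty$, uniformly in $m$ and $n$.

For $s,\ell\ge0$ and $E=s^2/(s+\ell)$,

$$s=E+\frac{s\ell}{s+\ell}\le E+\sqrt{E\ell}.\tag{3.7}$$

Take $s=\alpha_j$ and $\ell=\hat\kappa_j+\chi_{j-1}$. Lemma 2.4 gives $\ell t_j^2\le4(D_j+D_{j-1})$. Since $t_j\le C$ and $D_{m-1}\le C$, the Cauchy–Schwarz inequality yields

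$$\sum\alpha_jt_j\le C\sum\hat A_j+C\Big(\sum\hat A_j\Big)^{1/2}(1+\mathcal D)^{1/2}.$$

This sum is therefore small in cases (a) and (b).

*Case (a).* We have $\|y_j\|^2\le h_j+C\varepsilon_j$. Summing (3.5) bounds $h_{n+1}-h_m$ by $-3c\Sigma-\mathcal D$ plus a small quantity. This proves (3.6).

*Case (b).* With $\Delta_j=h_j-h_{j-1}$,

$$2\langle x_j,v_j\rangle=\Delta_j+\|v_j\|^2,\qquad2\langle x_j,v_{j-1}\rangle=\Delta_{j-1}+\|v_{j-1}\|^2+2\langle v_j,v_{j-1}\rangle.$$

Expand $\|y_j\|^2$, as is done for one inertial term in [2]. Using $\delta_j\le0$, (3.1) and (3.5), we obtain

$$\Delta_{j+1}-\theta_j\Delta_j-\delta_j\Delta_{j-1}\le-3c\alpha_j-D_j+K\alpha_jt_j+3\varepsilon_j\|v_j\|+4\varepsilon_j^2.\tag{3.8}$$

Lemma 2.4 and (3.2) give

$$\|v_j\|\le2a_{j-1}+C(\alpha_{j-1}+\varepsilon_{j-1}).\tag{3.9}$$

Applying (3.7) with $s=\varepsilon_j$ and $\ell=\hat\kappa_{j-1}$ shows, as above, that $\sum\varepsilon_ja_{j-1}$ is small. Moreover $\varepsilon_j^2\le C\hat B_j$ and $\alpha_j^2=o(\alpha_j)$. So the last three terms of (3.8) have a small sum.

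Apply Lemma 2.3. Its boundary terms are at most $C(\varepsilon_m+\varepsilon_{m+1})$, because $|\Delta_j|\le2\|v_j\|$. Hence $h_{n+1}-h_m$ is at most $-(1-\frac\rho{1-\mu})(3c\Sigma+\mathcal D)$ plus a small quantity. This proves (3.6).

*Case (c).* Estimates (3.8) and (3.9) still hold. Since $K\alpha_ja_j\le D_j/2+2K^2\alpha_j^2/\hat\kappa_j$, the right side of (3.8) is at most

$$-2c\alpha_j-D_j/2+3\varepsilon_j\|v_j\|$$

for large $N$. The weights $G_j$ are now only known to be nonnegative. Nevertheless, for $m\le j<n$,

$$\varepsilon_{j+1}\|v_{j+1}\|\le o(1)(\alpha_j+G_jD_j).$$

If $G_j\ge1/2$, this follows from (3.9), the hypothesis on $\varepsilon_{j+1}$, and $\hat\kappa_ja_j^2\le4D_j$. If $G_j<1/2$, then $j+2\le n$ and $|\delta_{j+2}|>(1-\mu)/2$. In that case $\|v_{j+1}\|\le C\varepsilon_{j+2}$, and the left side is $o(\alpha_j)$.

Lemma 2.3 now gives

$$h_{n+1}-h_m\le o(1)(1+\Sigma)-2c\sum G_j\alpha_j.$$

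Finally, $G_j+G_{j+2}\ge1$ and $\alpha_j\le2\alpha_{j+2}$ imply $\Sigma\le3\sum G_j\alpha_j$. This proves (3.6). □

### 3.2. Necessity

In this subsection $\dim H=\infty$, the vectors $u,e_0,e_1,\dots$ are orthonormal, and $F\equiv u$. We use three elementary facts.

First, let $r_0,s_i\ge0$ and $0\le\omega_i\le1/2$. If $r_{i+1}\ge(1-\omega_i)r_i+s_i$ for $i<l$, then

$$r_l\ge\exp\Big(-2\sum_{i<l}\omega_i\Big)\Big(r_0+\sum_{i<l}s_i\Big).\tag{3.10}$$

Second, if $T_n$ is linear, then

$$x_{n+1}=\big((1-\beta_n\gamma_n)T_n+\beta_n\gamma_nT_n^2\big)w_n.\tag{3.11}$$

Third, let $d,d'$ be unit vectors in a closed subspace $V$, and put $t=\|d-d'\|$. The mapping $T_nx=\|P_Vx\|d'$ is nonexpansive. If $P_Vw_n=rd$ with $r\ge0$, then (2.1) gives $x_{n+1}=q_0rd'$, where $q_0=1-\gamma_n+\gamma_n\sqrt{1-\beta_n(1-\beta_n)t^2}$. Since $1-\sqrt{1-x}\le x(1+x)/2\le x$ on $[0,1]$,

$$0\le1-q_0\le\kappa_nt^2\min\{1,(1+t^2)/2\}.\tag{3.12}$$

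**Lemma 3.1.** *If the control sequences are $(0,0)$-admissible, then $A_n\prec\alpha_n$.*

*Proof.* Suppose $A_n\not\prec\alpha_n$. Let $J_K=\{n\ge2:\kappa_n+\chi_{n-1}\le K\alpha_n\}$. For $n\ge2$ we have $A_n\le\alpha_n/K+\alpha_n\mathbf 1_{J_K}(n)$. Hence, for some $K$, either the even or the odd elements of $J_K$ form a set $J$ with $\alpha_n\mathbf 1_J(n)\not\prec\alpha_n$.

Put $d_n=e_j$, where $j$ is the largest element of $J\cup\{0\}$ smaller than $n$. Then $d_n\rightharpoonup0$. Define the mappings as follows.

- If $n\in J$, let $T_nx=\|x\|e_n$.
- If $n+1\in J$, let $T_n$ be the projection onto $\operatorname{span}\{d_n,u\}$, followed by the rotation through $\pi/3$ from $d_n$ towards $u$.
- Otherwise, let $T_n=P_{\mathbb Rd_n}$.

In the second case $\|x-T_nx\|=\|x\|$. In the other cases $T_n$ has range in $\mathbb Rd_{n+1}$. So $\Gamma=\{0\}$ and condition (Z) holds.

Start from $x_1=0$ with zero caps. We show inductively that $x_n=r_nd_n$ with $r_n\ge0$ for $n\notin J$. If $n,n+1\notin J$, then $r_{n+1}=(1-\alpha_n)r_n$.

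If $n\in J$, identify $d_{n-1}$ and $u$ with $1$ and $i$ in $\mathbb C$. By (3.11), $x_n=\zeta w_{n-1}$, where $|\zeta|^2=1-\chi_{n-1}$ and $\operatorname{Im}\zeta=\sqrt3/2$. Projecting $w_n=(1-\alpha_n)\zeta w_{n-1}+i\alpha_n$ onto the direction of $\zeta$ gives

$$|w_n|\ge(1-\alpha_n)(1-\alpha_{n-1})(1-\chi_{n-1})r_{n-1}+\tfrac{\sqrt3}2\alpha_n.$$

Since $w_n\perp e_n$, estimate (3.12) gives $x_{n+1}=r_{n+1}e_n$ with $r_{n+1}\ge(1-2\kappa_n)|w_n|$. As $\kappa_n\le1/4$,

$$r_{n+1}\ge\big(1-\alpha_{n-1}-(1+2K)\alpha_n\big)r_{n-1}+\alpha_n/4.$$

Lemma 2.1 supplies arbitrarily late intervals $I$ with $\sum_I\alpha_j\le2$ and $\sum_{I\cap J}\alpha_j\ge\eta$. Apply (3.10) from $\min(I\cap J)-1$ to $\max(I\cap J)+1$. We obtain $\limsup\|x_n\|\ge e^{-6(1+2K)}\eta/4>0$, although $x^*=0$. □

The next lemma turns a gain over a few steps into a counterexample.

**Lemma 3.2.** *Let $\{s_n\}\subset\mathbb R_+$, $L\in\mathbb N$ and $C,c>0$. Suppose that, for each $r_*\in(0,1)$, the following holds for all large $n$. Whenever $x_n$ lies in a plane $V\perp u$ and $r_*\le\|x_n\|\le1$, one can choose, for $n\le j<n+L$, caps $\mu_j\le\mu$, $\rho_j\le\rho$ and nonexpansive mappings $T_j:H\to V$ fixing $0$, such that*

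$$\|x_{n+L}\|\ge\Big(1-C\sum_{j=n}^{n+L-1}\alpha_j\Big)\|x_n\|+cs_n.\tag{3.13}$$

*Then $(\mu,\rho)$-admissibility implies $s_n\prec\alpha_n$.*

*Proof.* Suppose $s_n\not\prec\alpha_n$. By Lemma 2.1 there are a residue class $J$ modulo $L$, a number $\eta>0$, and arbitrarily late intervals $I$ with $\sum_I\alpha_j\le2$ and $\sum_{I\cap J}s_j\ge\eta$.

We construct the mappings and caps in stages $l=1,2,\dots$. At stage $l$, put

$$d=l^{-1}u+\sqrt{1-l^{-2}}\,e_{2l},\qquad V=\operatorname{span}\{e_{2l},e_{2l+1}\},\qquad r_*=e^{-6C}/(3l).$$

First use $T_n=P_{\mathbb Rd}$ with zero caps. If this were continued indefinitely, $x_n$ and $w_n$ would tend to $d/l$. We may therefore continue up to step $m-2$, where $m=\min(I\cap J)$ and $I$ is so late that:

- $w_{m-1}\in\operatorname{span}\{u,e_{2l}\}$ and $\|w_{m-1}\|\ge2/(3l)$;
- the hypothesis applies to $r_*$ for all $n\ge m$;
- $\sum_{j=n}^{n+L-1}\alpha_j\le\min\{1,1/(2C)\}$ for all $n\ge m$.

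At step $m-1$, use zero caps and $T_{m-1}x=\|x\|e_{2l+1}$. By (3.12), $x_m\in V$ and $\|x_m\|\ge1/(3l)$.

Now apply (3.13) at the successive elements of $I\cap J$, stopping early if the norm exceeds $1$. These blocks have total $\alpha$-sum at most $3$. By (3.10), the norm at the start of each block is at least $r_*$. The stage therefore ends at an iterate of norm at least $\min\{1,e^{-6C}c\eta\}$, a bound independent of $l$.

All mappings of stage $l$ take values in $\mathbb Rd\cup V$, and bounded sequences drawn from these sets converge weakly to $0$ as $l\to\infty$. So $\Gamma=\{0\}$ and condition (Z) holds, but $x_n\not\to0$. □

*Proof of Theorem 3.1.* Sufficiency follows from Proposition 3.1(a) and (b) with $\nu=0$. In all three parts, $A_n\prec\alpha_n$ is necessary by Lemma 3.1. For the remaining conditions we verify (3.13). Throughout, $r=\|x_n\|\in[r_*,1]$, and caps that are not specified equal zero.

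*Necessity in (ii).* Take $L=2$ and $s_n=B_{n+1}$. Choose $\Lambda\in(1,2]$ with $\Lambda\limsup\kappa_n<\mu$. Then choose $\lambda\in(0,1/6]$ with

$$c_0:=1-2\lambda-(1+\lambda^2)/\Lambda>0.$$

Write $\varepsilon=\varepsilon_{n+1}$ and $\kappa=\kappa_n$, and put

$$t=\frac{\lambda\varepsilon}{\varepsilon+\kappa r}\le\lambda,\qquad\theta=\Lambda\Big(\kappa+\frac\varepsilon r\Big).$$

For large $n$ we have $\theta\le\mu<1$. Also $\theta rt=\Lambda\lambda\varepsilon$ and $\theta rt^2\ge\lambda^2B_{n+1}$.

If $t<\alpha_n$, then $\lambda^2B_{n+1}\le\alpha_nr$. The choice $T_n=T_{n+1}=P_V$ gives

$$\|x_{n+2}\|\ge(1-2\alpha_n-\alpha_{n+1})r+\lambda^2B_{n+1}.$$

If $t\ge\alpha_n$, choose a unit vector $d'\in V$ at distance $t$ from $x_n/r$. Set $T_nx=\|P_Vx\|d'$, $T_{n+1}=P_V$ and $\mu_{n+1}=\theta$. By (3.12), $x_{n+1}=qrd'$ with

$$0\le1-q\le\alpha_n+\tfrac12\kappa t^2(1+t^2)\le2t.$$

Thus $\theta\|v_{n+1}\|\le3\theta rt\le\varepsilon$, so Step 1 selects $\theta_{n+1}=\theta$. Using $\kappa\le\theta/\Lambda$, we obtain

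$$\begin{aligned}\|y_{n+1}\|^2/r^2&=\big(1-(1+\theta)(1-q)\big)^2+\theta(1+\theta)qt^2\\&\ge1+(1+\theta)\big(\theta qt^2-2(1-q)\big)\ \ge\ 1-4\alpha_n+c_0\theta t^2.\end{aligned}$$

Now $x_{n+2}=(1-\alpha_{n+1})y_{n+1}$, and $\sqrt{x+y}\ge x+y/3$ for $x,y\in[0,1]$. So, for large $n$,

$$\|x_{n+2}\|\ge(1-4\alpha_n-\alpha_{n+1})r+c_0\lambda^2B_{n+1}/6.$$

In both cases (3.13) holds, and Lemma 3.2 gives $B_n\prec\alpha_n$.

*Necessity in (iii).* Choose $\ell\ge0$ with $\Theta:=\rho(1+\mu+\dots+\mu^\ell)>1$, taking $\ell=0$ if $\rho>1$. Put

$$L=\ell+3,\qquad s_n=\min\{\varepsilon_{n+2},\dots,\varepsilon_{n+2+\ell}\},\qquad\bar\alpha=\sum_{j=n}^{n+L-1}\alpha_j,\qquad\xi=\lambda s_n,$$

where $\lambda>0$ is fixed below. For large $n$ we have $\xi\le r$.

If $\xi<\bar\alpha r$, take all $T_j=P_V$. Then $\|x_{n+L}\|\ge(1-2\bar\alpha)r+\xi$.

Otherwise, identify the line through $x_n$ with $\mathbb R$, so that $x_n=r$. By (3.11) and continuity, there is $t\in[0,1]$ for which $T_n=tP_V$ gives $x_{n+1}=(1-\alpha_n)(r-\xi)$. Take $T_j=P_V$ at the other steps. Set $\rho_{n+2}=\rho$, and $\mu_j=\mu$ for $n+3\le j<n+L$.

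Consider the linear recursion in which $\theta_j=\mu_j$ and $\delta_j=-\rho_j$. Without the factors $1-\alpha_j$, its increments would be

$$-\xi,\quad0,\quad\rho\xi,\quad\rho\mu\xi,\quad\dots,\quad\rho\mu^\ell\xi.$$

These factors change each of the $L$ iterates by at most $C_1\bar\alpha r\le C_1\xi$. Hence each inertial displacement is at most $C_2\xi$, where $C_1,C_2$ depend only on $\mu$ and $\rho$. With $\lambda=1/C_2$, Step 1 does select these coefficients. Therefore

$$x_{n+L}\ge(1-C_1\bar\alpha)r+(\Theta-1)\xi.$$

Lemma 3.2 gives $s_n\prec\alpha_n$. Under either hypothesis of (iii) we have $s_n=\varepsilon_{n+2+\ell}$, so $\varepsilon_n\prec\alpha_n$.

*Necessity in (i)* follows from (iii) with $\rho=2$. □

### 3.3. Finite-dimensional spaces

*Proof of Theorem 3.2.* Assume $\alpha_n\prec\chi_n$, and translate so that $x^*=0$. Let $F$ be a $k$-contraction and $u=F(0)$. Then

$$\|x_{n+1}\|\le(1-(1-k)\alpha_n)\|x_n\|+\alpha_n\|u\|+2\varepsilon_n.$$

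Lemma 2.2(ii), applied to the positive part of $\|x_n\|-\|u\|/(1-k)$, shows that $\{x_n\}$ is bounded.

Put $r_n=\operatorname{dist}(x_n,\Gamma)$ and $b_n=\|x_{n+1}-T_nx_{n+1}\|$. Lemma 2.4 with $p=P_\Gamma w_n$, together with (3.2), gives

$$r_{n+1}^2\le r_n^2+C(\alpha_n+\varepsilon_n)-\chi_nb_n^2/3.$$

Given $\eta>0$, condition (Z) and compactness provide $c>0$ such that $b_n\ge c$ whenever $n$ is large and $r_{n+1}^2>\eta$. We also have $\alpha_n+\varepsilon_n\prec\chi_n$, and hence $\sum\chi_n=\infty$. Lemma 2.2(i) with $\omega_n=\chi_n$ yields $r_n\to0$.

Consequently $\limsup\langle u,w_n\rangle\le0$, and (3.3) gives

$$\|x_{n+1}\|^2\le(1-(1-k)\alpha_n)\|x_n\|^2+C\varepsilon_n+o(\alpha_n).$$

By Lemma 2.2(ii), $x_n\to0$.

Conversely, suppose $\alpha_n\not\prec\chi_n$. Identify a plane $V\subset H$ with $\mathbb C$, and take $F\equiv1$, $x_1=1$ and zero caps. Recursively set $T_n=e^{-i\pi/8}P_V$ if $\operatorname{Im}w_n\ge0$, and $T_n=e^{i\pi/8}P_V$ otherwise. Then $\Gamma=\{0\}$ and condition (Z) holds.

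By (3.11), the passage from $w_n$ to $x_{n+1}$ rotates in the chosen direction through an angle in $[\pi/8,\pi/4]$. It multiplies the modulus by at least $1-\chi_n$. So all $x_n$ and $w_n$ stay in the sector $|\arg x|\le\pi/4$, and

$$|x_{n+1}|\ge(1-\chi_n)\big((1-\alpha_n)|x_n|+\alpha_n/\sqrt2\big)\ge(1-\alpha_n-\chi_n)|x_n|+\alpha_n/2.$$

Shortening the intervals of Lemma 2.1 if necessary, we find arbitrarily late intervals $I$ with $\sum_I\chi_j\le2$ and $\eta\le\sum_I\alpha_j\le2$. By (3.10), $\limsup|x_n|\ge e^{-8}\eta/2>0$. □

### 3.4. Convex bilevel optimization

For problem (1.1) in an arbitrary real Hilbert space, we assume:

- (A1) $f$ is convex with $L_f$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $S_*\ne\emptyset$;
- (A2) $\varphi$ is $\sigma$-strongly convex with $L_\varphi$-Lipschitz gradient, and $0<s<2/(L_\varphi+\sigma)$.

> **Algorithm 2.** Choose $\{c_n\}$ with $0<\inf c_n\le\sup c_n<2/L_f$. Run Algorithm 1 with $F=I-s\nabla\varphi$ and $T_n=\operatorname{prox}_{c_ng}(I-c_n\nabla f)$.

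This is [17, Algorithm 2], with the last coefficient, printed there as $\beta_n$, read as $\gamma_n$. Put $\Phi=f+g-\min(f+g)$. We use three standard facts, all valid in Hilbert space.

- $F$ is a contraction [14].
- $T_n$ is $2/(4-c_nL_f)$-averaged, and $\operatorname{Fix}(T_n)=S_*$ [5, Proposition 26.1].
- If $c_n\le1/L_f$ and $x\in\operatorname{dom}\Phi$, then by [6, Lemma 2.3],

$$\|T_nw-x\|^2+2c_n\big(\Phi(T_nw)-\Phi(x)\big)\le\|w-x\|^2\qquad(w\in H).\tag{3.14}$$

**Theorem 3.3.** *Assume (A1), (A2), $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Algorithm 2 converges strongly to the solution of (1.1) in each of the following cases.*

*(i) $\varepsilon_n\prec\alpha_n$, with arbitrary $\beta_n,\gamma_n\in[0,1]$ and arbitrary caps.*

*(ii) $c_n\le1/L_f$, the sequence $c_n(1+\beta_n\gamma_n)$ converges, and Step 1 is replaced by any choice of $\theta_n\in[0,\mu]$ and $\delta_n\in[-\rho,0]$, where $\mu+\rho<1$.*

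*Proof.* By Remark 2.1, $x^*$ solves (1.1). Averagedness gives (2.3) with $\nu=1-\frac12L_f\sup c_n>0$.

If $\{\xi_n\}$ is bounded and $\xi_n-T_n\xi_n\to0$, then the vectors

$$c_n^{-1}(\xi_n-T_n\xi_n)+\nabla f(T_n\xi_n)-\nabla f(\xi_n)\in\partial\Phi(T_n\xi_n)$$

tend to $0$. Hence $\Phi(T_n\xi_n)\to0$, and weak lower semicontinuity gives condition (Z). Since $\hat A_n\le\alpha_n^2/\nu$, part (i) follows from Proposition 3.1(a).

For (ii), fix $x\in\operatorname{dom}\Phi$ and put $\Psi=2c_n(\Phi-\Phi(x))$ and $a_n=\|w_n-T_nw_n\|$. Apply (3.14) at $w_n$ and at $z_n$, expand $\|z_n-x\|^2$ by (2.1), and use convexity. This gives

$$\|x_{n+1}-x\|^2+\Psi(x_{n+1})\le\|w_n-x\|^2-\beta_n\gamma_n\big[\Psi(T_nw_n)+(1-\beta_n)a_n^2\big].$$

Inequality (3.14) for the pair $(z_n,T_nw_n)$ gives $\Psi(T_nz_n)\le\Psi(T_nw_n)+(1-\beta_n)^2a_n^2$. By convexity, the bracket is therefore at least $\Psi(x_{n+1})$. With $t_n=2c_n(1+\beta_n\gamma_n)\to t>0$, we obtain

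$$\|x_{n+1}-x\|^2+t_n\big(\Phi(x_{n+1})-\Phi(x)\big)\le\|w_n-x\|^2.\tag{3.15}$$

Let $R_n$ be as in (3.1). Convexity of the square, with weights $\mu$, $\rho$ and $1-\mu-\rho$, gives

$$\|w_n-x_n\|^2\le\mu\|v_n\|^2+\rho\|v_{n-1}\|^2+C\alpha_n^2R_n^2.$$

Put $\lambda=(1-\mu-\rho)/6$. For $n\ge2$, define

$$W_n=\frac{t\Phi(x_n)+(1-2\lambda)\|v_n\|^2+(\rho+2\lambda)\|v_{n-1}\|^2}{R_n^2},\qquad U_n=\frac{\|v_{n+1}\|^2+\|v_n\|^2+\|v_{n-1}\|^2}{R_{n+1}^2}.$$

Note that $U_n\le12$. Take $x=x_n$ in (3.15) and multiply by $t/t_n\to1$. Since $R_n$ is nondecreasing, for large $n$ we get

$$W_{n+1}\le W_n-\lambda U_n+C\alpha_n^2.\tag{3.16}$$

Taking $x=x^*$ in (3.15) gives $\Phi(x_{n+1})\le CR_{n+1}\|w_n-x_{n+1}\|$. Hence $W_{n+1}^2\le C(U_n+\alpha_n^2)$. So $\{W_n\}$ is bounded, and $W_{n+1}+cW_{n+1}^2\le W_n+C\alpha_n^2$ for some $c>0$. Taking upper limits gives $W_n\to0$.

Summing (3.16) now shows that $U_n\prec\alpha_n$. Condition (3.1) holds with $\varepsilon_n:=\sqrt{U_{n-1}}$, and then $\hat B_n\le U_{n-1}/\nu\prec\alpha_n$. Proposition 3.1(b) completes the proof. □

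**Remark 3.1.** Part (i) shows that the conclusion of [17, Theorem 3.2] is correct, although its proof there relies on [17, Theorem 3.1]. Part (ii) removes the safeguard. The unsafeguarded methods of [1, 7, 15] use prescribed one-step momentum schedules aimed at acceleration. Here both coefficients may vary arbitrarily within their bounds, and we claim no rate.

## 4. Applications

### 4.1. Power-type control sequences

For the schedules most often used in practice, the criteria give a complete classification, including the line $\mu+\rho=1$.

**Corollary 4.1.** *Let $\dim H=\infty$, $\mu,\rho>0$ and $\inf\gamma_n>0$. Take*

$$\alpha_n=(n+1)^{-p},\qquad\beta_n=(n+1)^{-q},\qquad\tau_n=(n+1)^{r},$$

*where $0<p\le1$, $q>0$ and $r<p$. These sequences are $(\mu,\rho)$-admissible if and only if $q<p$ and*

$$r<\begin{cases}(p-q)/2,&\mu+\rho\le1,\\0,&\mu+\rho>1.\end{cases}$$

*Proof.* Up to constant factors, $A_n/\alpha_n$ behaves like $\min\{1,n^{q-p}\}$ and $B_n/\alpha_n$ like $\min\{n^r,n^{2r-p+q}\}$. Theorem 3.1 therefore settles the case $\mu+\rho\ne1$. If $\mu+\rho=1$, necessity follows from the case $(\mu,0)$, and sufficiency from Proposition 3.1(c). □

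### 4.2. Extreme learning machines

The training subproblems in [17, Section 4.4] have the form (1.1) with $f(x)=\|Mx-b\|^2$, $g(x)=\lambda\|x\|_1$ and $\varphi(x)=\frac12\|x\|^2$. Here $M\neq0$ is linear and $\lambda>0$. The inner objective is coercive, so $S_*\ne\emptyset$.

Take $c_n=1/(2\|M\|^2)$, $s\in(0,1)$ and control sequences satisfying (C2). By Theorem 3.3(ii), the iterates converge to the minimum-norm LASSO solution with, for instance, the constant coefficients $\theta_n=0.9$ and $\delta_n=-0.05$.

## 5. Examples

**Example 5.1** (Failure under (C1)–(C3)). Let $H=\mathbb C\cong\mathbb R^2$, $F\equiv1$ and $T_nx=(-1)^nix$. Since $|x-T_nx|=\sqrt2|x|$, we have $\Gamma=\{0\}$ and condition (Z) holds. Take the control sequences of [17, Table 3],

$$\alpha_n=\beta_n=\frac1{n+1},\qquad\gamma_n=\frac{0.9n}{n+1},\qquad\tau_n=\frac{10^{14}}{n^2},$$

with any caps and starting points. The iterates are bounded, because $|x_{n+1}|\le(1-\alpha_n)|x_n|+\alpha_n(1+2\tau_n)$. For even $n$, two applications of (3.11) give

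$$x_{n+2}=\Big(1-\frac{3.8}n\Big)x_n+\frac{1-i}n+O(n^{-2}).$$

Hence $x_{2m}\to(1-i)/3.8$ and $x_{2m+1}\to(1+i)/3.8$. The sequence diverges, and neither cluster point lies in $\Gamma$.

**Example 5.2** (The role of the dimension). Let $\alpha_n=1/(n+1)$, $\gamma_n=1/2$ and $\tau_n=0$. Put $\beta_n=n^{-1/2}$ if $l$ divides $n$, and $\beta_n=0$ otherwise.

If $l=2$, then $A_n=o(\alpha_n)$, so the sequences are admissible in every Hilbert space. If $l=3$, then $\alpha_n\prec\chi_n$ still holds, but $A_n=\alpha_n$ for $n\equiv2\pmod3$. These sequences are admissible in every finite-dimensional space and in no infinite-dimensional one.

## 6. Conclusions

We have replaced the hypotheses of [17, Theorem 3.1] by necessary and sufficient conditions. They measure exactly how much averaging the algorithm needs and show that this depends on whether the space has finite dimension. In infinite dimensions they also determine the admissible inertial displacement, with a transition at $\mu+\rho=1$.

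Some cases are not classified here. They include irregular sequences when $\mu+\rho\ge1$ and $\rho\le1$, caps with $\mu\le\limsup\kappa_n$, and finite-dimensional spaces when $\varepsilon_n\not\prec\alpha_n$. In these cases Proposition 3.1 still gives sufficient conditions.
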